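# Doubly Logarithmic Competition Complexity for Online Diverse Selection with an Enlarged Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Items arrive i.i.d., and an algorithm must irrevocably select a few of them so that each of $n$ features reaches its coverage target. The usual guarantees for this problem need targets of order $\log n$. We remove this condition by letting the algorithm read and select more items than its offline competitor, and we determine how much more it must read.

Let coverage be integer-valued, monotone and submodular, and let $Q$ be the sum of the targets. Suppose that, with probability $\pi$, a sample of $m$ items contains $B$ items that meet every target. For a known distribution and any fixed $\epsilon,\eta>0$, we give an online algorithm that reads $O(m\log\log Q)$ items, selects $B^{1+\epsilon}\,\mathrm{polylog}\,Q$ of them, and meets every target with probability at least $\pi-\eta$. Another factor of $O(\log\log B)$ in the stream length reduces the budget to $B\,\mathrm{polylog}\,Q$. For an unknown distribution, a polynomial-time algorithm achieves the same success probability with $O(m\log(B\log Q))$ items and a budget of $B^{5/2}\,\mathrm{polylog}\,Q$. Conversely, every algorithm whose budget is polynomial in $B\log Q$ needs $(1-o(1))\,m\ln\ln Q$ items in the worst case, even for set cover with a known distribution.

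**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Result Diversity, Online Algorithm, Submodular Cover, Competition Complexity

## 1. INTRODUCTION

A news service that assembles a pool of stories wants something on every topic, from every region, and for every group of readers. Stories arrive over time, and the decision to carry one cannot wait for the others. Panigrahi, Das Sarma, Aggarwal and Tomkins [11] modeled this task as the online selection of $B$ out of $m$ i.i.d. items so as to maximize the coverage of the worst of $n$ features. They obtained a competitive ratio of $\frac12-\delta$ when the expected optimum covers every feature at least $24\ln n/\delta^2$ times. They also stated that the problem is inapproximable below the logarithmic scale, and left non-additive coverage as an open problem.

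Later work brought the ratio close to 1, but kept the requirement of logarithmic coverage. This requirement excludes the most basic form of diversity, in which each feature has to appear just once. That form is set cover with the *sets* arriving online. Here the budget must be relaxed: even offline, a polynomial-time algorithm needs $(1-o(1))\ln n$ times the optimal number of sets unless P = NP [9]. We will see that an online algorithm may need $n^{\Omega(1)}$ times the optimal number.

A service with a plentiful stream has a second resource, which is to read more items. We therefore ask how much longer the online stream must be to make up for the lack of hindsight. This factor is known as the *competition complexity*. A threshold rule in the style of [11] gives a factor of $O(\log n)$ for set cover, since each additional block of $m$ items removes a constant fraction of the uncovered features. We show that the right factor is exponentially smaller.

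**Our Contributions.** Coverage below is any integer-valued monotone submodular function, and $Q$ is the sum of the targets. For set cover, $Q=n$. We assume neither large targets nor small marginal values.

1. For a known distribution, a stream that is $O(\log\log Q)$ times longer suffices with a budget of $B^{1+\epsilon}\,\mathrm{polylog}\,Q$. A stream that is $O((\log\log Q)^2)$ times longer suffices with a budget of $B\,\mathrm{polylog}\,Q$ (Theorem 1).

2. For an unknown distribution, which is the model of [11], a factor of $O(\log(B\log Q))$ suffices with a budget of $B^{5/2}\,\mathrm{polylog}\,Q$ (Theorem 2). The factor is $O(\log\log Q)$ whenever $B\le\mathrm{polylog}\,Q$.

3. With a factor of $(1-\epsilon)\ln\ln n$, an online algorithm for set cover may need $\exp((\ln n)^{\Omega(1)})$ sets, although the offline optimum uses only $O(\log\log n)$ (Theorem 3). Thus both $O(\log\log Q)$ bounds above are optimal up to constant factors.

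## 2. COVERAGE FUNCTIONS

Let $F$ be a set of $n$ features. Each item has one of finitely many types, and a collection of items is a multiset of types. We write $S+S'$ for multiset union.

Feature $i$ has a positive integer *target* $T_i$ and an integer-valued *coverage function* $C_i$ with $C_i(\emptyset)=0$. We assume that $C_i$ is monotone and submodular: the gain $C_i(S+x)-C_i(S)$ is nonnegative and does not increase as $S$ grows. In the *additive* case of [11], $C_i(S)$ counts the items of $S$ that have feature $i$. Other examples are the number of distinct sources that report on a topic, and the rank of a set of vectors.

Define
$$Q=\sum_{i\in F}T_i,\qquad f(S)=\sum_{i\in F}\min(C_i(S),T_i),\qquad f(x\mid S)=f(S+x)-f(S).$$
Then $f$ is monotone and submodular. We call $Q-f(S)$ the *deficit* of $S$, and call $S$ *complete* if its deficit is zero. The objective of [11], namely $\min_i C_i(S)/T_i$, is at least $c$ exactly when $S$ is complete for the targets $\lceil cT_i\rceil$. Our results therefore apply to that objective at any prescribed value $c$.

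The *greedy* algorithm repeatedly picks an item of largest marginal value. Throughout, let $G=\lceil B\ln Q\rceil+1$.

FACT 1 (cf. [15]). *If a collection contains a complete subset of at most $B$ items, then the first $G$ greedy picks from it are complete.*

Indeed, each pick multiplies the deficit by at most $1-1/B$, and the deficit is an integer. A minimal complete set has at most $Q$ items, so we may assume $B\le Q$. To keep iterated logarithms positive, we also assume $Q\ge16$.

## 3. PROBLEM FORMULATION

We study the following problem.

> Items are drawn i.i.d. from a distribution $\mathcal D$. Let $\pi$ be the probability that $m$ such items contain a complete subset of at most $B$ items. The algorithm is given $m$, $B$, $Q$ and an oracle for $f$. It must select or discard each item on arrival. Its goal is to select a complete set with probability close to $\pi$, while reading and selecting as few items as possible.

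**Main Results.** In the first two theorems, $\eta>0$ is any fixed constant. Hidden constant factors depend only on $\eta$, and hidden exponents are absolute.

THEOREM 1. *Suppose $\mathcal D$ is known, and let $1\le\ell\le\log_2Q$ be an integer. There is a randomized online algorithm that reads $O(\ell\,m\log\log Q)$ items, selects at most*
$$B^{1+1/(2^\ell-1)}(\log Q)^{O(1)}$$
*of them, and obtains a complete set with probability at least $\pi-\eta$. For fixed $\ell$ and explicitly listed $\mathcal D$, it runs in time polynomial in $m$, $B$, $\log Q$ and the length of the list.*

Taking $\ell=\lceil\log_2(1+1/\epsilon)\rceil$ gives the budget $B^{1+\epsilon}\,\mathrm{polylog}\,Q$. Taking $\ell=\lceil\log_2\log_2 4B\rceil$ gives $B\,\mathrm{polylog}\,Q$, and there is never a reason to take $\ell$ larger.

THEOREM 2. *Suppose $\mathcal D$ is unknown. There is a randomized online algorithm that reads $O(m\log(B\log Q))$ items, selects at most $B^{5/2}(\log Q)^{O(1)}$ of them, and obtains a complete set with probability at least $\pi-\eta$. It runs in time polynomial in $m$, $B$ and $\log Q$, and evaluates $f$ only on items it has seen.*

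THEOREM 3. *For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $n$ and all $1\le K\le(1-\epsilon)\ln\ln n$. There is an instance with $n$ additive features, unit targets, $B=O(K)$ and $\pi\ge1-\epsilon$ on which every online algorithm that reads at most $Km$ items and selects at most*
$$n^{\,c\,\exp(-(1+\epsilon)K)}$$
*of them obtains a complete set with probability at most $\epsilon$. This holds even if the algorithm knows $\mathcal D$ and has unlimited computation.*

The budget in Theorem 3 is $n^{\Omega(1)}$ for constant $K$. It is at least $\exp(c(\ln n)^{\epsilon^2})$ over the whole range of $K$.

**Our Techniques.** We view offline greedy as a decision tree that probes a random sample for the items it wants. The only present items that it probes are the ones it picks. The difficulty is that its next probe depends on the earlier answers, whereas the stream offers items in its own order.

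We run many copies of this tree. In each round, we predict the items that the copies are likely to probe and select those that arrive. Every copy then *forks* in two, and the two children take their answers from different blocks of the stream. The probes that remain are individually unlikely. By an inequality of Schramm and Steif [13], they are then sensitive to noise, so a little independent noise makes the children go separate ways.

After $O(\log\log Q)$ rounds there are $\mathrm{polylog}\,Q$ copies. If they want different items, then one more block of the stream is as useful as $\log Q$ blocks are to a single copy, and a threshold rule finishes the job.

When $B$ is large, some items will still be wanted by many copies. We collect these items with a new, cheaper decision tree and apply the same procedure to it. The ratio between the costs of consecutive trees is squared at each level, so few levels are needed.

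## 4. THE DIVERSIFICATION ALGORITHM

We assume $\eta<1$ and bound the *expected* numbers of items read and selected. Stopping when either number exceeds $1/\eta$ times its bound loses at most $2\eta$ in success probability. All losses below total at most $9\eta$, so the theorems follow by rescaling $\eta$.

### 4.1 Cells and Probing Algorithms

Let $m'=2m+8\ln(1/\eta)$. Give every item an independent uniform label from a set of $\lceil10m'^2/\eta\rceil$ labels. A *cell* is a pair consisting of a type in the support of $\mathcal D$ and a label. Let $U$ be the set of cells. We evaluate $f$ on cells through their types.

Among a Poisson($m'$) number of items, the cell counts are independent Poisson variables with means $\lambda_x\le1/10$. With probability at least $1-\eta$ there are at least $m$ items, by a Chernoff bound. The probability that some cell has two items is at most $\sum_x\lambda_x^2/2\le\eta$.

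For $q\in(0,1)^U$, let $\mu_q$ be the law of a random subset of $U$ that contains each $x$ independently with probability $q_x$. An *$r$-thinning* of a set keeps each element independently with probability $r$.

A *batch* is a block of Poisson($4m'$) consecutive stream items. Its occupied cells have law $\mu_{q^*}$, where
$$3\lambda_x\le q^*_x=1-e^{-4\lambda_x}\le4\lambda_x.$$
By thinning, a batch provides a sample from $\mu_{aq^*}$ for any $a\le1$. For any set $Z$ fixed before the batch, we can select online one item from each cell of this sample that lies in $Z$. To do so, we toss the thinning coin of a cell when its first item arrives. None of this requires knowledge of $\mathcal D$.

A *probing algorithm* has an input $W\subseteq U$ and adaptively asks whether cells belong to $W$. It is deterministic unless we say otherwise. If it probes the set $J$, its *output* is $J\cap W$. Its *cost* under $\mu_q$ is
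$$\mathbb E|J\cap W|=\sum_xq_x\Pr[x\in J].$$
The equality holds because the decision to probe $x$ is made before the answer is seen.

Greedy is a probing algorithm. It always probes an unprobed cell of largest marginal value with respect to the cells found so far, breaking ties by a fixed order. It stops when it has found $G$ cells or probed all cells. If $a\ge1/3$, then $aq^*_x\ge1-e^{-\lambda_x}$, and Fact 1 gives the following.

FACT 2. *For $1/3\le a\le1$, greedy has cost at most $G$ under $\mu_{aq^*}$, and its output is complete with probability at least $\pi-2\eta$.*

Under $\mu_p$, the functions
$$\chi_I(W)=\prod_{x\in I}\frac{\mathbf 1[x\in W]-p_x}{\sqrt{p_x(1-p_x)}},\qquad I\subseteq U,$$
form an orthonormal basis. Write $\hat g(I)$ for the coefficients of a function $g$. The next lemma is the argument of Schramm and Steif [13], with a separate weight kept for each $I$.

LEMMA 1. *Suppose a randomized probing algorithm on $W\sim\mu_p$ probes a set $J$ and computes a bounded real number $u$. Let $g(W)=\mathbb E[u\mid W]$ and $\rho_I=\Pr[I\cap J\ne\emptyset]$. For all integers $j,d\ge1$,*
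$$\sum_{|I|=j}(1-\rho_I)^d\,\hat g(I)^2\le\frac{\mathbb E[u^2]}{d}.$$

PROOF. Let $h=\sum_{|I|=j}a_I\chi_I$, and let $\mathcal H$ consist of the algorithm's coins, probes and answers. Given $\mathcal H$, the unprobed cells retain their product law. Substitute the answers into $h$. The constant coefficient becomes $\mathbb E[h\mid\mathcal H]$. Each $I$ of size $j$ that avoids $J$ keeps its coefficient $a_I$, since all terms that meet $J$ drop in degree. By Parseval's identity,
$$\mathbb E[h^2\mid\mathcal H]\ge\mathbb E[h\mid\mathcal H]^2+\sum_{I\cap J=\emptyset}a_I^2.$$
Taking expectations gives $\mathbb E\big[\mathbb E[h\mid\mathcal H]^2\big]\le\sum_I\rho_Ia_I^2$.

Now set $a_I=(1-\rho_I)^d\hat g(I)$, and let $\Sigma$ be the sum in the statement. Then $\Sigma=\mathbb E[uh]=\mathbb E\big[u\,\mathbb E[h\mid\mathcal H]\big]$. By Cauchy–Schwarz and $\rho(1-\rho)^d\le1/d$,
$$\Sigma^2\le\mathbb E[u^2]\sum_{|I|=j}\rho_I(1-\rho_I)^{2d}\hat g(I)^2\le\mathbb E[u^2]\,\frac{\Sigma}{d}.\qquad\square$$

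### 4.2 Forking

The procedure FORK takes a probing algorithm $\mathcal P$, vectors $p=aq^*$ and $q=rp$ with $a\le1$ and $1/2\le r<1$, and positive integers $d$ and $R$. Let $M$ be the cost of $\mathcal P$ under $\mu_q$.

The *state* is a set $D\subseteq U$ of decided cells and a list of *tables* $\tau_1,\dots,\tau_N\subseteq D$. Initially, $D$ is empty and there is one empty table.

A *joint run* on $W\subseteq U$ draws independent $r$-thinnings $V_1,\dots,V_N$ of $W$ and runs $\mathcal P$ on each of the sets
$$X_j=\tau_j\cup(V_j\setminus D).$$
Let $J_j$ be the set of cells outside $D$ probed in run $j$, and put
$$N_x=|\{j:x\in J_j\}|,\qquad u_x=N_x/N.$$
The joint run is itself a randomized probing algorithm on $W$. It probes $\bigcup_jJ_j$ and computes every $u_x$.

FORK first obtains $d$ independent *reference samples* from $\mu_p$, selecting nothing. It simulates them if $\mathcal D$ is known, and otherwise takes them from $d$ batches. It then performs $R$ rounds of the following steps.

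1. Perform a joint run on each reference sample, with fresh coins. Let $Z\subseteq U\setminus D$ be the union of the sets $J_j$ over all these runs.

2. Read two batches to obtain $A^0,A^1\sim\mu_p$. Select the cells of each sample that lie in $Z$.

3. Replace each table $\tau_j$ by the two tables $\tau_j\cup(V_j^b\cap Z)$, for $b=0,1$, where the $V_j^b$ are independent $r$-thinnings of $A^b$. Add $Z$ to $D$.

After $t$ rounds there are $N=2^t$ tables, and every cell in a table has been selected.

**Analysis.** The *history* consists of the past states, the coins and batches used in the rounds, and the reference samples restricted to $D$. The procedure has probed the reference samples only inside $D$. Hence, given the history, their restrictions to $U\setminus D$ are still independent samples from $\mu_p$. This is why they can be reused in every round.

After $t$ rounds, perform a joint run on a fresh $W\sim\mu_p$, and define
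$$\Phi_t=\sum_xq_x\,\mathbb E[u_x^2],\qquad\Psi_t=\frac1{N^2}\sum_xq_x\,\mathbb E[N_x(N_x-1)].$$
The expectations include the history. These quantities measure how much the copies overlap.

LEMMA 2. *Let $k\ge1$ be an integer. After $R$ rounds, with $N=2^R$:*

*(a) Each $X_j$ in a fresh joint run has law $\mu_q$, when averaged over the history. The expected number of selected items is at most $4dNM$.*

*(b) $\Psi_R\le(k/d+r^k)M$.*

*(c) If $d\ge4k$, then $\Phi_R\le\big((5/8)^R+2r^k\big)M$.*

PROOF. A round replaces the part of $V_j$ inside $Z$ by an independent set with the same law. This does not change the law of $X_j$, so that law is always $\mu_q$. In particular, at all times,
$$\sum_xq_x\,\mathbb E[u_x^2]\le\sum_xq_x\,\mathbb E[u_x]\le M.\tag{1}$$
In round $t+1$, we therefore have $\mathbb E\sum_{x\in Z}q_x\le d2^tM$. Since $p\le2q$, the two batches contribute at most $4d2^tM$ selections in expectation. Summing over rounds proves (a).

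For (b) and (c), fix the history after $t$ rounds and a cell $x$. Let $g(W)=\mathbb E[u_x\mid W]$ for the current joint run, and define $\rho_I$ from its probe set as in Lemma 1. The $d$ runs in step 1 are conditionally independent, so
$$\Pr[I\cap Z=\emptyset]=(1-\rho_I)^d.$$

Consider the joint run on a fresh $W$ after the next round. Let $W^b$ agree with $A^b$ on $Z$ and with $W$ elsewhere. The half of the new run that uses the tables indexed by $b$ is the old joint run on $W^b$, except that probes in $Z$ are no longer counted. If $N_x^b$ and $u_x^b$ are the values in that old run, the new count is
$$\mathbf 1[x\notin Z]\,(N_x^0+N_x^1).\tag{2}$$
Given $Z$, each $N_x^b$ has the old law of $N_x$. The inputs $W^0,W^1$ are independent on $Z$ and equal elsewhere, and the two halves use independent thinning coins. Consequently,
$$\mathbb E[u_x^0u_x^1\mid Z]=\sum_{I\cap Z=\emptyset}\hat g(I)^2,$$
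and hence
$$\mathbb E\big[\mathbf 1[x\notin Z]\,u_x^0u_x^1\big]\le(1-\rho_{\{x\}})^d\,\hat g(\emptyset)^2+\sum_{I\ne\emptyset}(1-\rho_I)^d\,\hat g(I)^2.$$
We bound the right side by degree.

*Degree 0.* The variable $u_x$ vanishes unless $x$ is probed. Cauchy–Schwarz gives $\hat g(\emptyset)^2\le\rho_{\{x\}}\mathbb E[u_x^2]$, so this term is at most $\mathbb E[u_x^2]/d$.

*Degrees $1,\dots,k-1$.* Each contributes at most $\mathbb E[u_x^2]/d$, by Lemma 1.

*Degrees at least $k$.* Let $\varphi(V)\in[0,1]$ be the value of $u_x$ when all the sets $V_j$ equal $V$. By linearity, $g(W)=\mathbb E[\varphi(V)\mid W]$, where $V$ is an $r$-thinning of $W$. Conditional expectation maps the basis function of a cell $y$ under $\mu_q$ to $\alpha_y$ times its basis function under $\mu_p$, where
$$\alpha_y^2=r\,\frac{1-p_y}{1-q_y}\le r.$$
Thus $\hat g(I)^2\le r^{|I|}\hat\varphi(I)^2$. These degrees contribute at most $r^k\mathbb E[\varphi^2]\le r^k\mathbb E[u_x]$ in total.

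Multiply by $q_x$, sum over $x$, and average over the history. By (1),
$$\sum_xq_x\,\mathbb E\big[\mathbf 1[x\notin Z]\,u_x^0u_x^1\big]\le\frac kd\,\Phi_t+r^kM.$$
Expanding (2), with the number of tables doubled, now gives
$$\Psi_{t+1}\le\frac{\Psi_t}2+\frac12\Big(\frac kd\Phi_t+r^kM\Big),\qquad\Phi_{t+1}\le\frac{\Phi_t}2+\frac12\Big(\frac kd\Phi_t+r^kM\Big).$$
Since $\Psi_0=0$ and $\Phi_t\le M$, the first recurrence proves (b). For $d\ge4k$, the second gives $\Phi_{t+1}\le\frac58\Phi_t+\frac12r^kM$, which proves (c). $\square$

### 4.3 Finishing

Both algorithms end with the procedure FINISH, which reads one more batch. Let $S$ be the current selection and $\Delta$ its deficit. FINISH selects an arriving item $x$ if and only if
$$\Delta>0\quad\text{and}\quad f(x\mid S)\ge\frac{\eta\Delta}{2G}.$$
Each selection multiplies $\Delta$ by at most $1-\eta/(2G)$, so FINISH selects $O(G\log Q)$ items. Set $\Lambda=(2/\eta)\ln(Q/\eta)$.

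LEMMA 3. *Let $S_0$ be the selection before FINISH. Suppose there is a random set $Y$ of at most $G$ cells, defined jointly with the history, such that $S_0+Y$ is complete with probability at least $\sigma$ and*
$$y_x:=\Pr[x\in Y\mid\text{history}]\le q_x^*/\Lambda\quad\text{for all }x.$$
*Then FINISH obtains a complete set with probability at least $\sigma-2\eta$.*

The set $Y$ appears only in the analysis.

PROOF. With probability at least $\sigma-\eta$, the history is one given which $S_0+Y$ is complete with probability at least $\eta$. Fix such a history. For any $S\supseteq S_0$ with deficit $\Delta$, submodularity and monotonicity give
$$\sum_xy_xf(x\mid S)\ge\mathbb E[f(S+Y)-f(S)]\ge\eta\Delta.$$
Since $\sum_xy_x\le G$, the cells below the threshold contribute at most $\eta\Delta/2$. Since $4\lambda_x\ge\Lambda y_x$, the other cells satisfy $\sum4\lambda_xf(x\mid S)\ge\Lambda\eta\Delta/2$.

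View the batch as a Poisson process on $[0,1]$ in which cell $x$ has rate $4\lambda_x$. Then $\frac{d}{dt}\mathbb E[\Delta]\le-\frac{\Lambda\eta}2\mathbb E[\Delta]$. The final expected deficit is at most $Qe^{-\Lambda\eta/2}=\eta$. The deficit is an integer, so it is nonzero with probability at most $\eta$. $\square$

### 4.4 Unknown Distributions

PROOF OF THEOREM 2. Apply FORK to greedy with
$$p=q^*,\quad r=\tfrac12,\quad k=\lceil\log_2(\Lambda G/\eta)\rceil,\quad d=4k,\quad R=\lceil3k/2\rceil,$$
and then run FINISH. This reads $d+2R+1=O(\log(B\log Q))$ batches. By Lemma 2(a), the expected number of selections is $O(k2^RG+G\log Q)=B^{5/2}(\log Q)^{O(1)}$. Since $(5/8)^3\le1/4$, Lemma 2(c) gives
$$\Phi_R\le3\cdot2^{-k}G\le3\eta/\Lambda.$$

To apply Lemma 3, perform a fresh joint run, choose a uniform index $j$, and let $H$ be greedy's output on $X_j$. By Lemma 2(a) and Fact 2, $H$ is complete with probability at least $\pi-2\eta$. The cells of $H\cap D$ lie in $\tau_j$ and have been selected.

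Let $\bar u_x=\mathbb E[u_x\mid\text{history}]$. Whether $x$ is probed does not depend on its presence, so
$$\Pr[x\in H\setminus D\mid\text{history}]=q_x\bar u_x.$$
Define $Y=\{x\in H\setminus D:\bar u_x\le1/\Lambda\}$. This set satisfies the marginal condition of Lemma 3, and
$$\Pr[Y\ne H\setminus D]\le\mathbb E\sum_{x:\bar u_x>1/\Lambda}q_x\bar u_x\le\Lambda\,\mathbb E\sum_xq_x\bar u_x^2\le\Lambda\Phi_R\le3\eta.$$
Thus Lemma 3 applies with $\sigma=\pi-5\eta$.

For the implementation, we never list $U$, $D$ or $Z$. We store the sequence of cells found by each greedy run. A run probed $x$ exactly if it found fewer than $G$ cells, or if at some step $x$ ranked at least as high as the cell found in that step. The set $D$ is the union of the probe sets from completed rounds. Membership in $D$ and $Z$ can therefore be tested when an item arrives, using only items already seen. There are $O(d2^R)$ stored runs, so the time is polynomial. $\square$

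### 4.5 Known Distributions

In Theorem 2, we keep forking until the overlap is negligible, which takes $\Omega(\log B)$ rounds. We now stop earlier and pass the remaining overlap to another probing algorithm.

Fix the final state of FORK. Define a probing algorithm $\mathcal P'$ on $W\sim\mu_p$ as follows. For every unprobed cell $x$, it considers
$$\mathbb E[N_x\mid\text{its answers so far}],$$
where $N_x$ refers to a joint run on $W$. It probes a cell only if this value is at least 2, and stops only when the value is at most 3 for all unprobed cells. Any deterministic rule that obeys these two conditions will do.

LEMMA 4. *The cost of $\mathcal P'$ under $\mu_p$, averaged over the history, is at most $N^2\Psi_R$. Moreover, there is a randomized map $W\mapsto X$, depending on the state, with the following properties.*

*(a) If $W\sim\mu_p$ is independent of the history, then $X$ has law $\mu_q$, when averaged over the history.*

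*(b) Call a cell a stray if $\mathcal P$ outputs it on $X$, but it has not been selected and $\mathcal P'$ does not output it on $W$. For every history and every $W$, cell $x$ is a stray with probability at most $3q_x/N$.*

PROOF. Whenever $\mathcal P'$ decides to probe $x$, the conditional expectation of $\binom{N_x}2\ge N_x-1$ is at least 1. The different sequences of answers that lead to this decision are disjoint events. Hence $\mathcal P'$ probes $x$ with probability at most $\mathbb E\binom{N_x}2$. Multiplying by $p_x\le2q_x$ and summing proves the cost bound.

To define the map, let $J'$ be the set that $\mathcal P'$ probes on $W$. Keep $W$ on $J'$ and redraw all other cells from $\mu_p$, obtaining $\widetilde W$. Perform a joint run on $\widetilde W$, and let $X=X_j$ for a uniform index $j$.

The set $\widetilde W$ is a draw from $\mu_p$ conditioned on the answers of $\mathcal P'$. So if $W\sim\mu_p$, then also $\widetilde W\sim\mu_p$. Part (a) follows from Lemma 2(a).

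A cell of $X\cap D$ has been selected. A cell of $(X\setminus D)\cap J'$ belongs to $W$ and is output by $\mathcal P'$. Thus all strays lie outside $D\cup J'$. Given the answers, such a cell $x$ belongs to $X_j$ with probability $q_x$, independently of the other cells, and therefore independently of the event $x\in J_j$. Its probability of being a stray is at most
$$\frac{q_x}N\,\mathbb E[N_x\mid\text{answers}]\le\frac{3q_x}N.\qquad\square$$

PROOF OF THEOREM 1. Set
$$r=\frac1{1+1/\ell},\qquad q^{(i)}=r^{\ell-i}q^*\quad(0\le i\le\ell).$$
Then $q^{(0)}\ge q^*/3$. Also set
$$R=\lceil\log_2(3\ell\Lambda)\rceil,\quad N=2^R,\quad\gamma=(G/\eta)^{1/(2^\ell-1)},\quad k=\ell\lceil\log_2(2GN^2/\eta)\rceil.$$

Let $\mathcal P_0$ be greedy. At level $i=0,\dots,\ell-1$, apply FORK to $\mathcal P_i$, starting from the empty state, with $R$ rounds and
$$q=q^{(i)},\qquad p=q^{(i+1)},\qquad d_i=\lceil2kN^2\gamma^{2^i}\rceil.$$
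Let $\mathcal P_{i+1}$ be the resulting algorithm $\mathcal P'$. After the last level, run FINISH. The reference samples are simulated, so we read $2\ell R+1=O(\ell\log\log Q)$ batches.

*Number of selections.* Let $M_i$ be the expected cost of $\mathcal P_i$ under $\mu_{q^{(i)}}$. Since $r^\ell\le1/2$ and $\gamma^{2^i}\le G/\eta$ for $i<\ell$, both $k/d_i$ and $r^k$ are at most $\gamma^{-2^i}/(2N^2)$. Apply Lemmas 2(b) and 4 conditionally on the earlier levels, and then average. We obtain
$$M_{i+1}\le\gamma^{-2^i}M_i,\qquad\text{so}\qquad M_i\le G\gamma^{1-2^i}.$$
In particular, $M_\ell\le\eta$. By Lemma 2(a), the expected number of selections at level $i$ is at most
$$4d_iNM_i\le12kN^3G\gamma.$$
The parameters $\ell$, $k$ and $N$ are polylogarithmic in $Q$, and $G\gamma=O(B^{1+1/(2^\ell-1)}\log^2Q)$. This gives the claimed budget.

*Completeness.* For the analysis, draw $X^{(\ell)}\sim\mu_{q^{(\ell)}}$ independently of the entire history. For $i=\ell-1,\dots,0$, obtain $X^{(i)}$ from $X^{(i+1)}$ by the map of Lemma 4 for level $i$, using fresh coins. Downward induction with Lemma 4(a) shows that $X^{(i)}$ has law $\mu_{q^{(i)}}$ conditionally on the history *before* level $i$.

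Let $H_i$ be the output of $\mathcal P_i$ on $X^{(i)}$. By Fact 2, $H_0$ is complete with probability at least $\pi-2\eta$. Also,
$$\Pr[H_\ell\ne\emptyset]\le\mathbb E|H_\ell|=M_\ell\le\eta.$$
Every cell of $H_i$ has been selected, is a stray at level $i$, or belongs to $H_{i+1}$.

Let $Y$ consist of the cells of $H_0$ that are strays at some level. Then $|Y|\le G$. When $H_\ell=\emptyset$, every cell of $H_0$ has been selected or lies in $Y$. Lemma 4(b) holds for every history and every input, so
$$\Pr[x\in Y\mid\text{entire history}]\le\sum_{i<\ell}\frac{3q_x^{(i)}}N\le\frac{q_x^*}\Lambda.$$
Lemma 3 now applies with $\sigma=\pi-3\eta$.

*Running time.* The algorithm $\mathcal P'$ needs at most $|U|3^{|U|}$ conditional expectations of variables in $[0,N]$, one for each cell and each partial assignment. Draw once, at each level, $O(N^2(|U|+\log(\ell/\eta)))$ independent seeds. A seed specifies values for the unprobed cells and all the thinning coins. By Hoeffding's inequality and a union bound, the averages over these seeds estimate all the expectations within $1/2$, except with probability $\eta/\ell$.

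Let $\mathcal P'$ probe a cell whenever its estimate is at least $5/2$. Given accurate seeds, this is a valid deterministic rule. The resulting algorithm differs with probability at most $\eta$ from one that uses exact values whenever its seeds are inaccurate, and the analysis above applies to the latter.

Each $\mathcal P_{i+1}$ makes polynomially many calls to $\mathcal P_i$. Since $|U|=O(m^2|\mathrm{supp}\,\mathcal D|)$, the total time is polynomial for fixed $\ell$. $\square$

## 5. THE LOWER BOUND

In our hard instance, the items are arcs of a layered graph and the features are small cuts. With hindsight, one can follow a path through all the layers. An online algorithm learns which arcs it needs only after their predecessors have arrived.

PROOF OF THEOREM 3. Choose a constant $a$ such that a Galton–Watson forest with $a$ roots and Poisson($1+\epsilon/2$) offspring survives forever with probability at least $1-\epsilon/2$. Put
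$$\kappa=(1+\epsilon)K,\quad s=\Big\lceil\frac{4ae^\kappa}\epsilon\Big\rceil,\quad L=\Big\lceil3\kappa+\log_2\frac{4a}\epsilon\Big\rceil,\quad w=\Big\lfloor\frac{n^{1/s}}{L+1}\Big\rfloor.$$
Since $\kappa\le(1-\epsilon^2)\ln\ln n$, we have $s=O((\ln n)^{1-\epsilon^2})$ and $L=O(\ln\ln n)$. Thus $w$ exceeds every fixed power of $\ln n$ for large $n$.

*The instance.* Take layers $0,\dots,L$ of $w$ vertices each, and designate $a$ vertices in layer 0 as roots. An item is a uniformly random arc from one layer to the next. Set $m=\lfloor(1+\epsilon)Lw\rfloor$ and $B=L$.

There is a feature for every set $X$ of at most $s$ vertices that contains all the roots and avoids layer $L$. An arc has this feature if its tail is in $X$ and its head is not. There are at most $(Lw+1)^s\le n$ features, and we repeat some to obtain exactly $n$. Every path from a root to layer $L$ leaves every such $X$, and is therefore a complete set of $B$ items.

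*The offline optimum.* With probability $1-o(1)$, the first $m$ items include an initial block of Poisson($(1+\epsilon/2)Lw$) items. In such a block, each vertex outside layer $L$ independently has Poisson($1+\epsilon/2$) outgoing arcs with uniform heads.

Exploration from the roots agrees with the Galton–Watson forest until two explored arcs have the same head. The forest has expected size at most $a(L+1)2^L=(\ln n)^{O(1)}$ up to depth $L$. Its size is therefore at most $w^{1/3}$ with probability $1-o(1)$, in which case a repeated head has probability $o(1)$. Hence $\pi\ge1-\epsilon/2-o(1)\ge1-\epsilon$.

*The online algorithm.* Maintain a set $X^*$, initially consisting of the roots. Call an arriving arc *live* if its tail is currently in $X^*$, and add its head to $X^*$, whether or not the arc is selected.

Every live arc ends a path from a root whose arcs arrived in order. Among $Km$ items, the expected number of such paths with $j$ arcs is at most
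$$a\binom{\lfloor Km\rfloor}j(Lw)^{-j}\le\frac{a\kappa^j}{j!}.$$
Thus the expected size of $X^*$ and the expected number of live arcs are both at most $ae^\kappa$.

Suppose the algorithm selects at most $w/s$ arcs. Each of the following events has probability at most $\epsilon/4$.

- $|X^*|>s$. This follows from Markov's inequality.
- $X^*$ meets layer $L$. The probability is at most $a\kappa^L/L!\le a2^{-L}e^{2\kappa}\le\epsilon/4$.
- The head of some live arc is the tail of a previously selected arc. Given the past and the tail of an arriving arc, its head is uniform among $w$ vertices. The probability is therefore at most $ae^\kappa/s\le\epsilon/4$.

Suppose none of these events occurs. Then the final $X^*$ is a feature. Consider a selected arc whose tail lies in this set. Its tail cannot have joined $X^*$ after the arc arrived, since that is the third event. So the arc was live, and its head also lies in $X^*$. No selected arc has the feature $X^*$, and the selection is incomplete.

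Finally, for large $n$ we have $w/s\ge n^{1/(2s)}\ge n^{ce^{-\kappa}}$ with $c=\epsilon/(10a)$. $\square$

## 6. RELATED WORK

The problem originates in [11], and FINISH is a threshold rule of the kind used there. Its analysis follows the Poisson-clock argument of Călinescu *et al* [6]. For additive coverage, online stochastic allocation and convex programming [8, 2] give ratios close to 1 when the targets are large compared with $\log n$. Spaeh and Miyauchi [14] obtain $1-1/e-\epsilon$ offline for submodular coverage under a similar condition. In that regime no additional resources are needed, and these results remain preferable to ours. Online set cover in its usual form (see e.g. [10]) is a different problem, in which the sets are always available and the elements arrive.

Measuring a disadvantage by the extra supply needed to offset it goes back to Bulow and Klemperer [5]. Brustle *et al* [4] show that $\Theta(\log\log(1/\epsilon))$ copies of a single-choice prophet instance are needed to obtain a $1-\epsilon$ fraction of the prophet's value. Azar and Biran [3] study the corresponding single-choice minimization problem. The double logarithm in our results has a different source, namely the number of constraints that one selection must satisfy together.

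Closest to our question is the work of Sabato and Hess [12] on emulating pool algorithms in an i.i.d. stream. For utility-based algorithms, which include greedy, they achieve exact emulation with an overhead linear in the number of picks. They also show that this is nearly optimal when no extra picks are allowed. For greedy, that overhead is $O(B\log Q)$. Theorem 2 replaces it by its logarithm, at the price of extra picks and of preserving only completeness. Theorem 1 makes the overhead doubly logarithmic in $Q$ for all $B$.

Agarwal, Assadi and Khanna [1] show that stochastic submodular cover needs $\Omega(\log Q/\log\log Q)$ rounds of adaptivity for a polylogarithmic approximation. Chakrabarti and Wirth [7] prove a similar bound on the number of passes for semi-streaming set cover. In those models an item has a single realization, whereas our stream supplies fresh ones, which makes forking possible. Taking a union of solutions over simulated inputs, as in step 1 of FORK, is a familiar device that also appears in [1]. Our lower bound shares the pointer-following theme of [1, 7]. Lemma 1 is a variant of the revealment theorem of [13]. We are not aware of an earlier use of that theorem for online selection.

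## 7. DISCUSSIONS

We have shown that, for a known distribution and a budget of $B^{1+\epsilon}\,\mathrm{polylog}\,Q$, the competition complexity of meeting all coverage targets is $\Theta(\log\log Q)$. The same holds for an unknown distribution when $B$ is polylogarithmic in $Q$. These guarantees include submodular coverage and targets as small as 1.

Three questions remain. First, at a budget of $B\,\mathrm{polylog}\,Q$, our upper and lower bounds differ by a factor of $O(\log\log B)$. Second, for an unknown distribution and large $B$, we do not know whether the $\log B$ term in Theorem 2 is necessary. Third, we have not optimized the powers of $\log Q$ in the budget, and they are too large to suggest practical use. It would be interesting to reach the offline greedy budget of $O(B\log Q)$ with a doubly logarithmic overhead.
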